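# On the price of ignoring phases in adaptive filtering

Claude

*Autonomous unpublished manuscript*

Empirical Bayes versions of the Wiener filter compute their gains from the periodogram, and so ignore the phases of the observations. We ask how well an arbitrary filter with this property can estimate a signal of unknown smoothness at a point. Such filters form a complete class for the Bayesian filtering problem. We find their best adaptive minimax risk, with the exact constant, for a wide class of ellipsoids, and construct one filter attaining it on all of them. The answer is a modulus of continuity in the $\ell_4$-norm, in place of the usual $\ell_2$-norm. For posterior means under fixed sign-symmetric priors, the best rate is given by the modulus in the $\ell_\infty$-norm. It follows that no periodogram-based filter is rate optimal on two Sobolev classes, even up to logarithms, and that a question of Golubev has a negative answer for all such filters.

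*Key words:* adaptation, empirical Bayes approach, exact constant, modulus of continuity, periodogram, Wiener filter.

*2020 Mathematics Subject Classification:* Primary 62G05, 62C12; Secondary 62C20, 62M20.

## 1 Introduction

Consider the observations

$$X_i=\theta_i+\epsilon\,\xi_i,\qquad i=1,2,\dots,\tag{1}$$

with independent standard normal $\xi_i$. We wish to estimate $\Phi(\theta)=\sum_i\theta_i$, which represents the value at a point of a signal with Fourier coefficients $\theta_i$. Write

$$R_\epsilon(\hat\Phi,\theta)=E_\theta\big(\hat\Phi-\Phi(\theta)\big)^2,\qquad R_\epsilon(\hat\Phi,\Theta)=\sup_{\theta\in\Theta}R_\epsilon(\hat\Phi,\theta),\qquad L=\log\epsilon^{-2}.$$

Our main examples of $\Theta$ are the analytic and Sobolev ellipsoids

$$\mathcal E_\gamma(Q)=\Big\{\sum_i e^{\gamma i}\theta_i^2\le Q\Big\},\qquad \mathcal W_\beta(Q)=\Big\{\sum_i i^{2\beta}\theta_i^2\le Q\Big\},\qquad \gamma>0,\ \beta>\tfrac12 .$$

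Their minimax risks have orders $\epsilon^2L$ and $\epsilon^{(2\beta-1)/\beta}$.

Belitser and Levit (2003) studied the priors $\pi_\gamma=\bigotimes_iN(0,e^{-\gamma i})$. They showed that a projection estimator tuned by marginal likelihood attains the asymptotic Bayes risk $\epsilon^2L/\gamma$ without knowing $\gamma$. Babenko and Belitser (2011) obtained a rate version for signals of finite smoothness. The first paper also records a question of Y. Golubev: does the empirical Bayes approach give estimators that adapt in the minimax sense of Lepski and Levit (1998)?

A failure of one such estimator might be repaired by other priors or another selection rule. We therefore look at what all the variants share. For centered Gaussian product priors, the sequence $|X|=(|X_1|,|X_2|,\dots)$ is a sufficient statistic for the prior variances. Estimating the variances from it leads to

$$\hat\Phi=\sum_{i=1}^\infty h_i(|X|)\,X_i .\tag{2}$$

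We call (2) a *phase-blind filter*, or briefly a *blind filter*; in the real model (1), the phase of an observation is its sign. The $h_i$ are arbitrary real measurable functions, which may depend on $\epsilon$. We require only that the series converge almost surely. Diagonal filters tuned by marginal likelihood, penalized likelihood or unbiased risk estimation are blind. So are blockwise Stein rules and coordinatewise thresholding. Lepski's method is not, since it compares sums of the $X_i$.

Our question is: **how well can a blind filter adapt?** We also ask whether the best blind performance can be reached by a posterior mean under a sign-symmetric prior that does not depend on $\epsilon$.

Zero belongs to every class, so adaptation to smoother classes forces a small risk at $\theta=0$. The table gives the order of the smallest maximal risk when the risk at zero is $O(\epsilon^2)$. The first column of rates is known. The other two are established here.

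| | all estimators | blind filters | fixed symmetric priors |
|---|---|---|---|
| $\mathcal E_\gamma$ | $\epsilon^2L\log L$ | $\epsilon^2L^{3/2}\sqrt{\log L}$ | $\epsilon^2L^2$ |
| $\mathcal W_\beta$ | $(\epsilon^2L)^{\frac{2\beta-1}{2\beta}}$ | $(\epsilon^2\sqrt L)^{\frac{2\beta-1}{2\beta+1/2}}$ | $(\epsilon^2)^{\frac{2\beta-1}{2\beta+1}}$ |

The logarithmic price in the first column was discovered by Lepski (1990); see Lepski and Levit (1998) and Tsybakov (1998) for the two scales. Donoho and Liu (1991) and Cai and Low (2005) describe minimax and adaptive risks in general through the $\ell_2$-modulus of continuity.

The closest negative results concern particular procedures. Arbel, Gayraud and Rousseau (2013) proved that a Gaussian sieve prior loses a power of $\epsilon$ at a point. Knapik, Szabó, van der Vaart and van Zanten (2016) conjectured that shifting the empirical Bayes smoothness by $1/2$ does not remove such a loss. The Sobolev exponent in our last column occurs in both papers. Ročková and Rousseau (2021) showed that three hierarchical Gaussian priors are not spatially adaptive, and Cai (2002) showed that long blocks spoil the local adaptivity of block thresholding. Cai, Low and Zhao (2007) found a logarithmic trade-off between global and local risks for general estimators. Our lower bounds place no restriction on the form of the gains or on the complexity of the prior, and they come with matching upper bounds.

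Several tools are borrowed. The role of the $\ell_4$-norm and of chi-square statistics comes from minimax detection; see Ermakov (1990) and Ingster and Suslina (2003). Lemma 3 is modelled on the constrained risk inequality of Brown and Low (1996). For fixed priors we use the likelihood ratio formula of Kailath (1969), whose expectation is the mismatched estimation identity of Verdú (2010).

## 2 Main results

Asymptotic relations refer to $\epsilon\to0$. The letters $c,C$ denote positive constants, which may depend on the ellipsoid. The laws $P_\theta$, $\theta\in\ell_2$, are equivalent, so "almost surely" is unambiguous.

Put $s_i=\operatorname{sgn}X_i$. If the law of $X$ is invariant under sign changes, the $s_i$ are independent uniform signs, independent of $|X|$. Every blind filter then satisfies

$$E\hat\Phi^2=E\sum_ih_i^2X_i^2 .\tag{3}$$

Call a prior $\pi$ on $\ell_2$ *symmetric* if it is invariant under all sign changes of the coordinates and $E_\pi\|\theta\|_2^2<\infty$. This includes all mixtures of centered Gaussian product priors with finite second moment. Under such a prior, $\sum_i\theta_i$ converges almost surely and in mean square. By invariance, $((s_i\theta_i)_i,|X|)$ is independent of $(s_i)_i$, so

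$$\hat\theta_i:=E_\pi(\theta_i\mid X)=s_i\,E_\pi\big(s_i\theta_i\,\big|\,|X|\big).$$

Thus the Bayes estimator $\hat\Phi_\pi=\sum_i\hat\theta_i$ is blind. In fact, the Bayes risk $r_\epsilon(\hat\Phi,\pi)=E_\pi(\hat\Phi-\Phi(\theta))^2$ always favors blind filters, even when $\pi$ is unknown.

**Proposition 1.** *Let an estimator $\hat\Phi$ have finite Bayes risk for some symmetric prior. There is a blind filter $\bar\Phi$ such that, for every symmetric $\pi$,*

$$r_\epsilon(\hat\Phi,\pi)=r_\epsilon(\bar\Phi,\pi)+E_\pi(\hat\Phi-\bar\Phi)^2 .$$

*Proof.* For almost every $|X|$, the estimator is a square integrable function of the signs. Let $\bar\Phi$ be its orthogonal projection onto the closed span of $s_1,s_2,\dots$. This is a blind filter, and it does not depend on $\pi$. Since $\hat\Phi_\pi$ lies in the same span,

$$E_\pi(\hat\Phi-\hat\Phi_\pi)^2=E_\pi(\bar\Phi-\hat\Phi_\pi)^2+E_\pi(\hat\Phi-\bar\Phi)^2 .$$

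Add $r_\epsilon(\hat\Phi_\pi,\pi)$ to both sides. □

We turn to minimax risks. Call the ellipsoid $\Theta=\{\theta:\sum_ia_i^2\theta_i^2\le1\}$ *regular* if $0<a_1\le a_2\le\cdots$ and, for some $\alpha>1/2$ and $c>0$,

$$a_j\ge c\,(j/i)^\alpha a_i,\qquad j\ge i.\tag{4}$$

Both $\mathcal E_\gamma$ and $\mathcal W_\beta$ are regular. For $2\le p\le\infty$ and $0<\delta\le1/a_1$, define

$$\omega_p(\delta)=\sup\{\Phi(\theta):\theta\in\Theta,\ \|\theta\|_p\le\delta\},\qquad m_p(\delta)=\max\{m:\ a_m\,m^{1/2-1/p}\,\delta\le1\}.$$

The relevant effective dimensions are $N_\epsilon=m_4(\epsilon)$ and $M_\epsilon=m_\infty(\epsilon)$. Both tend to infinity.

Next we define the optimal filter. Its only parameter is a number $K=K_\epsilon\ge2$, which sets the risk allowed at zero. For $k\ge k_0=\lceil\log_2K\rceil$, put

$$l_k=\lceil\sqrt k\rceil,\qquad n_k=(l_k+1)2^k,\qquad B_{kj}=\{i:\ j2^k<i\le(j+1)2^k\},$$

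$$Z_{kj}=2^{-(k+1)/2}\sum_{i\in B_{kj}}\Big(\frac{X_i^2}{\epsilon^2}-1\Big),\qquad z_k=\sqrt{2\log(2^k/K)}+k^{1/3}.$$

Let $Z_k=(Z_{k1},\dots,Z_{kl_k})$, and let $\|\cdot\|$ denote the Euclidean norm. Set

$$\Phi^*=\sum_{i=1}^{\hat N}X_i,\qquad \hat N=\max\Big(\{2^{k_0}\}\cup\{n_k:\ k\ge k_0,\ \|Z_k\|>z_k\}\Big).\tag{5}$$

This filter is blind and does not depend on $\Theta$.

**Theorem 1.** *Let $\Theta$ be regular, let $\log K_\epsilon/\log N_\epsilon\to\kappa\in[0,1)$, and put*

$$\delta_\epsilon=\epsilon\,\big(4(1-\kappa)\log N_\epsilon\big)^{1/4}.$$

*(i) Every blind filter with $R_\epsilon(\hat\Phi,0)=O(K_\epsilon\epsilon^2)$ satisfies*

$$R_\epsilon(\hat\Phi,\Theta)\ge\omega_4^2(\delta_\epsilon)(1+o(1)).$$

*(ii) The filter (5) satisfies $R_\epsilon(\Phi^*,0)=O(K_\epsilon\epsilon^2)$ and*

$$R_\epsilon(\Phi^*,\Theta)=\omega_4^2(\delta_\epsilon)(1+o(1)).$$

With $K=2$, a single filter is therefore asymptotically exact on all regular ellipsoids. In our two examples the constants are explicit.

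**Corollary 1.** *For $\kappa=0$, the optimal risk in Theorem 1 is asymptotically equivalent to*

$$2\epsilon^2\Big(\frac L\gamma\Big)^{3/2}\sqrt{\log L}\quad\text{on }\mathcal E_\gamma(Q),\qquad C_\beta\,Q^{1-q}\Big(\frac{8\epsilon^4L}{4\beta+1}\Big)^{q/2}\quad\text{on }\mathcal W_\beta(Q),$$

*where*

$$q=\frac{4\beta-2}{4\beta+1},\qquad C_\beta=\frac{I_\beta^{\,1+q/2}}{q^{q/2}(1-q)^{1-q}},\qquad I_\beta=\frac13\,\mathrm B\Big(\frac{2\beta-1}{6\beta},\frac{2\beta+1}{2\beta}\Big),$$

*and $\mathrm B$ is the beta function.*

A polynomial loss occurs as soon as two values of the smoothness are possible.

**Corollary 2.** *Let $1/2<\beta<\beta'$ and $\bar\beta=\min(\beta',\beta+\frac14)$. If a blind filter satisfies $R_\epsilon(\hat\Phi,\mathcal W_{\beta'})\le\epsilon^{(2\beta'-1)/\beta'+o(1)}$, then*

$$R_\epsilon(\hat\Phi,\mathcal W_\beta)\ge\epsilon^{(2\beta-1)/\bar\beta+o(1)}.$$

*This exponent is attained.*

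The next statement replaces the condition at zero by Bayes optimality.

**Proposition 2.** *Let a blind filter be asymptotically Bayes for one prior $\pi_{\gamma_0}$, that is, $r_\epsilon(\hat\Phi,\pi_{\gamma_0})\sim\epsilon^2L/\gamma_0$. Then, for all $\gamma<\gamma_0$ and $Q>0$,*

$$\frac{R_\epsilon(\hat\Phi,\mathcal E_\gamma(Q))}{\epsilon^2L^{3/2}}\to\infty .$$

Unrestricted adaptive estimators have risk $O(\epsilon^2L\log L)$ on these classes. So Golubev's question has a negative answer for the estimator of Belitser and Levit, with the near maximizer chosen as a function of the likelihood. The same holds for every blind modification that preserves its Bayes optimality.

Finally, we consider fixed priors. Let $J_k=\{i:2^k\le i<2^{k+1}\}$, $k\ge0$. Take independent variables $v_k$ with

$$P\{v_k=2^j\}=4^{-|j|}\exp(-8\cdot2^k),\qquad j\in\mathbb Z,$$

and the remaining mass at zero. Given these, let the $\theta_i$ be independent, with $\theta_i\sim N(0,v_k)$ for $i\in J_k$. This defines a symmetric prior $\pi^*$. Related block priors were used for $\ell_2$-adaptation by Gao and Zhou (2016).

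**Theorem 2.** *Let $\Theta$ be regular.*

*(i) Let $\pi$ be a symmetric prior such that $R_\sigma(\hat\Phi_\pi,0)\le\sigma^2M_\epsilon/128$ for all noise levels $\sigma\in[\epsilon,\sqrt2\,\epsilon]$. Then*

$$R_\epsilon(\hat\Phi_\pi,\Theta)\ge\frac{\epsilon^2M_\epsilon^2}{256}\ge c\,\omega_\infty^2(\epsilon).$$

*In particular, this holds for small $\epsilon$ whenever $\pi$ is fixed and $R_\epsilon(\hat\Phi_\pi,0)=o(\epsilon^2M_\epsilon)$.*

*(ii) If $\log a_i=O(i)$, then $R_\epsilon(\hat\Phi_{\pi^*},0)=O(\epsilon^2)$ and $R_\epsilon(\hat\Phi_{\pi^*},\Theta)=O(\omega_\infty^2(\epsilon))$.*

**Remark 1.** The three norms can be understood from a signal of height $t\epsilon$ on $N$ frequencies. Suppressing it costs a squared bias $\epsilon^2t^2N^2$. The sum of the observations reveals it once $t\gg N^{-1/2}$, whereas the periodogram needs $t\gg N^{-1/4}$. A fixed symmetric prior with small risk at zero still suppresses half of it at $t=1/8$. The resulting costs are $\epsilon^2N$, $\epsilon^2N^{3/2}$ and $\epsilon^2N^2$.

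**Remark 2.** Symmetry is meant in the basis in which $\Phi$ has equal weights. There is thus no conflict with the sup-norm adaptivity of wavelet spike-and-slab priors, proved by Hoffmann, Rousseau and Schmidt-Hieber (2015). We do not determine the best constant in Theorem 2.

## 3 Technical lemmas

We start with the geometry of regular ellipsoids.

**Lemma 1.** *Let $m=m_p(\delta)$ and $1\le\lambda\le1/(a_1\delta)$. Then*

$$\omega_p(\delta)\le\omega_p(\lambda\delta)\le\lambda\,\omega_p(\delta),\qquad \lfloor\lambda^{-4}m_4(\delta)\rfloor\le m_4(\lambda\delta)\le m_4(\delta),\tag{6}$$

$$\sup_{\theta\in\Theta}\sum_{i>n}|\theta_i|\le C(m/n)^{\alpha-1/2}\,\delta m^{1-1/p},\qquad n\ge m,\tag{7}$$

$$\delta m^{1-1/p}\le\omega_p(\delta)\le C\delta m^{1-1/p}.\tag{8}$$

*Proof.* The relations (6) follow from $\lambda^{-1}\Theta\subset\Theta$ and the monotonicity of $a_i$. By the Cauchy–Schwarz inequality and (4),

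$$\Big(\sum_{i>n}|\theta_i|\Big)^2\le\sum_{i>n}a_i^{-2}\le Ca_{m+1}^{-2}\,m^{2\alpha}n^{1-2\alpha}.$$

Since $a_{m+1}^{-1}<\delta(m+1)^{1/2-1/p}$, this gives (7). For the lower bound in (8), take $\theta_i=\delta m^{-1/p}$ for $i\le m$, and zero otherwise. For the upper bound, use Hölder's inequality for $i\le m$ and (7) for $i>m$. □

In the setting of Theorem 1 we write $m_\epsilon=m_4(\delta_\epsilon)$. By (6) and (8),

$$m_\epsilon=N_\epsilon^{1+o(1)},\qquad \omega_4^2(\delta_\epsilon)\asymp\delta_\epsilon^2m_\epsilon^{3/2}=\epsilon^2N_\epsilon^{3/2+o(1)}.\tag{9}$$

Put $\ell_t(y)=\log\cosh(ty)-t^2/2$. This is the log likelihood ratio of $\frac12N(t,1)+\frac12N(-t,1)$ to $N(0,1)$. It is also the log likelihood ratio of the law of $|t+\xi|$ to that of $|\xi|$, for standard normal $\xi$.

**Lemma 2.** *If $Y\sim N(t,1)$, then*

$$E\tanh^2(tY)\le t^2,\qquad E\ell_t(Y)\le t^4/4,\qquad \operatorname{Var}\ell_t(Y)\le t^4 .$$

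*Proof.* We may take $t\ge0$ and $Y=t+\xi$. Since $E(\operatorname{sgn}Y\mid|Y|)=\tanh(t|Y|)$, we have

$$e(t):=E\tanh^2(tY)=E\tanh(t^2+t\xi)\le t^2+E\tanh(t\xi)=t^2 .$$

Gaussian integration by parts gives

$$\frac d{dt}E\ell_t(t+\xi)=E\big[(2t+\xi)\tanh(t^2+t\xi)\big]-t=2te(t)+t(1-e(t))-t=te(t)\le t^3 .$$

Integrating proves the second bound. By the Gaussian Poincaré inequality, $\operatorname{Var}\ell_t(Y)\le t^2e(t)\le t^4$. □

The following inequality is the source of all our lower bounds for general blind filters.

**Lemma 3.** *Let $u\ne0$ be a nonnegative vector supported in a finite set $J$, and let $\vartheta\in\ell_1$ vanish on $J$. For a blind filter $\hat\Phi$, put*

$$V=\sum_{i\in J}h_i^2X_i^2,\qquad \tau=\frac{\|u\|_4^4}{\epsilon^4},\qquad d=\frac{\Phi(u)^2}{\|u\|_2^2}.$$

*Then, for $0<\eta<1$,*

$$\max_\pm R_\epsilon^{1/2}(\hat\Phi,\vartheta\pm u)\ge\Phi(u)\Big(1-2\eta-e^{\tau/4+\sqrt{\tau/\eta}}\,P_\vartheta\{V>\eta^2\epsilon^2d\}\Big).$$

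*Proof.* We may assume that both risks are finite. The sequence $|X|$ has the same law $\bar P$ under $\vartheta+u$ and $\vartheta-u$. Under $P_\theta$, given $|X|$, the signs are independent with means $\tanh(\theta_i|X_i|/\epsilon^2)$. Hence the conditional expectations of $\hat\Phi$ under $\vartheta\pm u$ are $H\pm G$, where $H$ is common to both and

$$G=\sum_{i\in J}h_i|X_i|\tanh(u_i|X_i|/\epsilon^2).$$

By Jensen's inequality and the parallelogram identity, the average of the two risks is at least $\bar E(G-\Phi(u))^2$.

Let $A=\{V\le\eta^2\epsilon^2d\}$, an event determined by $|X|$. The Cauchy–Schwarz inequality and Lemma 2 give

$$\bar E\,|G|\mathbf 1_A\le\eta\epsilon\sqrt d\cdot\|u\|_2/\epsilon=\eta\,\Phi(u).$$

Consequently,

$$\big(\bar E(G-\Phi(u))^2\big)^{1/2}\ge\bar E\,|G-\Phi(u)|\mathbf 1_A\ge\Phi(u)\big(\bar P(A)-\eta\big).$$

The log likelihood ratio of $\bar P$ to the law of $|X|$ under $P_\vartheta$ is $\sum_{i\in J}\ell_{u_i/\epsilon}(X_i/\epsilon)$. By Lemma 2 and Chebyshev's inequality, it exceeds $\tau/4+\sqrt{\tau/\eta}$ with $\bar P$-probability at most $\eta$. Thus

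$$\bar P(A^c)\le\eta+e^{\tau/4+\sqrt{\tau/\eta}}P_\vartheta(A^c),$$

and the result follows. □

## 4 Choice of the cut-off

In this section we study the tests that define $\hat N$. Put $A_k=\{\|Z_k\|\le z_k\}$, $t_i=\theta_i/\epsilon$ and $\mu_k=E_\theta Z_k$, so that

$$\mu_{kj}=2^{-(k+1)/2}\sum_{i\in B_{kj}}t_i^2 .$$

**Lemma 4.** *There is an absolute constant $C$ such that, for all $\theta\in\ell_2$, $K\ge2$ and $k\ge k_0$,*

$$P_\theta(A_k^c)\le CK2^{-k}\exp(-k^{2/3}/3)\qquad\text{if }\|\mu_k\|\le1,\tag{10}$$

$$\max\big(1,\|\mu_k\|/z_k\big)\,P_\theta(A_k)\le1+20k^{-1/24}.\tag{11}$$

*Proof.* It suffices to prove (10) for $k$ larger than an absolute constant. For $Y\sim N(t,1)$ and $|v|<1/2$,

$$\log Ee^{v(Y^2-1-t^2)}=-\tfrac12\log(1-2v)-v+\frac{2v^2t^2}{1-2v}\le\frac{v^2(1+2t^2)}{1-2|v|}.$$

For a unit vector $w\in\mathbb R^{l_k}$ we can write

$$\langle w,Z_k-\mu_k\rangle=\sum_ic_i\big(X_i^2/\epsilon^2-1-t_i^2\big),\qquad c_i=2^{-(k+1)/2}w_j\quad(i\in B_{kj}).$$

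Here $\sum c_i^2=1/2$, while $\max|c_i|$ and $\sum c_i^2t_i^2$ are both at most $2^{-k/2}$. For $0\le x\le3\sqrt k$, the exponential Markov inequality with parameter $x$ gives

$$P_\theta\{\langle w,Z_k-\mu_k\rangle>x\}\le\exp\big(-x^2/2+Ck^{3/2}2^{-k/2}\big)\le Ce^{-x^2/2}.$$

Take a $1/k$-net of the unit sphere with at most $(3k)^{l_k}$ points, and note that $z_k\le3\sqrt k$. On $A_k^c$, some point $w$ of the net satisfies

$$\langle w,Z_k-\mu_k\rangle>(1-1/k)(z_k-1)\ge z_k-2 .$$

For large $k$ we have $(z_k-2)^2\ge2\log(2^k/K)+(k^{1/3}-2)^2$. Since $l_k\log(3k)/k^{2/3}\to0$ as $k\to\infty$, the union bound proves (10).

For (11), use $\operatorname{Var}Y^2=2+4t^2$ and $l_k\le2^k$ to obtain

$$E_\theta\|Z_k-\mu_k\|^2=l_k+4\cdot2^{-(k+1)/2}\sum_j\mu_{kj}\le l_k+3\|\mu_k\| .$$

Let $\lambda=\|\mu_k\|/z_k$ and $\eta=k^{-1/24}$. The claim is immediate if $\lambda\le1+\eta$. Otherwise, Chebyshev's inequality and $z_k\ge k^{1/3}$ give

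$$\lambda P_\theta(A_k)\le\frac{\lambda(l_k+3\lambda z_k)}{(\lambda-1)^2z_k^2}\le\Big(1+\frac1\eta\Big)^2\,\frac{l_k+3z_k}{z_k^2}\le4k^{1/12}\cdot5k^{-1/6}.$$

This proves (11). □

We can now bound the stochastic error of $\Phi^*$. Let $S_n=\xi_1+\dots+\xi_n$.

**Lemma 5.** *The cut-off $\hat N$ is almost surely finite. Moreover, for small $\epsilon$,*

$$E_0S_{\hat N}^2\le CK,\qquad \sup_{\theta\in\Theta}E_\theta S_{\hat N}^2\le C\big(K+N_\epsilon\sqrt{\log N_\epsilon}\big).$$

*Proof.* Finiteness follows from (10) at $\theta=0$ and the Borel–Cantelli lemma. Next,

$$E_\theta S_{\hat N}^2\le2^{k_0}+\sum_{k\ge k_0}E_\theta S_{n_k}^2\mathbf 1_{A_k^c}.$$

Splitting according to whether $S_{n_k}^2\le4kn_k$, we bound the $k$th term by $Cn_k(kP_\theta(A_k^c)+e^{-k})$. By (10), the terms with $\|\mu_k\|\le1$ add up to at most $CK$. As $2^{k_0}\le2K$, this settles the case $\theta=0$.

If $\theta\in\Theta$ and $2^k>N_\epsilon$, then

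$$\|\mu_k\|\le\sum_j\mu_{kj}\le\big(\epsilon\,a_{2^k}2^{k/4}\big)^{-2}<1 .$$

The remaining terms contribute at most $\sum_{2^k\le N_\epsilon}n_k\le CN_\epsilon\sqrt{\log N_\epsilon}$. □

## 5 Proofs of the main results

**Proof of Theorem 1.** Write $\omega=\omega_4(\delta_\epsilon)$ and $m=m_\epsilon$.

(i) Fix $0<\eta<1/2$. Choose a nonnegative $\theta\in\Theta$ with $\|\theta\|_4\le\delta_\epsilon$ and $\Phi(\theta)\ge(1-\eta)\omega$. By (7) and (8), there is an integer $D$, independent of $\epsilon$, such that $\sum_{i>Dm}\theta_i\le\eta\omega$. Let $u$ equal $(1-\eta)\theta$ on $J=\{1,\dots,Dm\}$ and zero elsewhere. Then $\pm u\in\Theta$, and

$$\Phi(u)\ge(1-\eta)(1-2\eta)\omega,\qquad \tau\le4(1-\eta)(1-\kappa)\log N_\epsilon .$$

Also $\|u\|_2^2\le\sqrt{Dm}\,\delta_\epsilon^2$, so (8) gives $d\ge c(\eta)m$. By (3), (9) and Markov's inequality,

$$P_0\{V>\eta^2\epsilon^2d\}\le N_\epsilon^{\kappa-1+o(1)}.$$

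Apply Lemma 3 with $\vartheta=0$. The last term in its bracket is at most $N_\epsilon^{-\eta(1-\kappa)+o(1)}$, which tends to zero. Therefore

$$\liminf R_\epsilon^{1/2}(\hat\Phi,\Theta)/\omega\ge(1-\eta)(1-2\eta)^2 .$$

Now let $\eta\to0$.

(ii) We have

$$\Phi^*-\Phi(\theta)=\epsilon S_{\hat N}-\sum_{i>\hat N}\theta_i .$$

Lemma 5 gives the bound at zero. Together with (9), it also gives $\epsilon^2E_\theta S_{\hat N}^2=o(\omega^2)$ uniformly on $\Theta$.

To treat the omitted coefficients, define $k_1$ by $2^{k_1}\le m(\log m)^{-1/4}<2^{k_1+1}$. Then $k_1>k_0$ for small $\epsilon$, and

$$2^{k_1}=o(m),\qquad m=o(n_{k_1}),\qquad \epsilon\,(2z_{k_1}^2)^{1/4}\sim\delta_\epsilon .\tag{12}$$

If $\hat N<i\le n_k$ for some $k\ge k_0$, then $A_k$ occurs. Hence $\sum_{i>\hat N}|\theta_i|\le T_1+T_2+T_3$, where

$$T_1=\sum_{k=k_0}^{k_1-1}\mathbf 1_{A_k}\sum_{i\in B_{k1}}|\theta_i|,\qquad T_2=\mathbf 1_{A_{k_1}}\sum_{2^{k_1}<i\le n_{k_1}}|\theta_i|,\qquad T_3=\sum_{i>n_{k_1}}|\theta_i| .$$

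All the following bounds are uniform on $\Theta$. By (7), (8) and (12), $T_3=o(\omega)$.

For $T_1$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_{i\in B_{k1}}|\theta_i|\Big)^2\le\sqrt2\,\epsilon^22^{3k/2}\|\mu_k\| .$$

By (11), $\|\mu_k\|P_\theta(A_k)\le Cz_k\le Cz_{k_1}$. Minkowski's inequality and (12) then yield

$$(E_\theta T_1^2)^{1/2}\le C\epsilon\,z_{k_1}^{1/2}\,2^{3k_1/4}=o(\delta_\epsilon m^{3/4})=o(\omega).$$

The main term is $T_2$. Put $k=k_1$. For $j=1,\dots,l_k$, let $\bar\theta$ be constant on the block $B_{k,j-1}$, with value equal to the root mean square of $\theta$ over the next block $B_{kj}$. Let $\bar\theta$ vanish elsewhere. Energy has only been moved to lower frequencies, so $\bar\theta\in\Theta$. Moreover,

$$\sum_{2^k<i\le n_k}|\theta_i|\le\Phi(\bar\theta),\qquad \|\bar\theta\|_4^4=2\epsilon^4\|\mu_k\|^2 .$$

Using (6), (11) and (12), we obtain

$$E_\theta T_2^2\le\omega_4^2\big(\epsilon(2z_k^2)^{1/4}\big)\max\big(1,\|\mu_k\|/z_k\big)P_\theta(A_k)\le\omega^2(1+o(1)).$$

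Minkowski's inequality now gives $R_\epsilon(\Phi^*,\Theta)\le\omega^2(1+o(1))$. The reverse inequality is part (i). □

**Proof of Corollary 1.** For $\mathcal E_\gamma(Q)$ we have $m=m_4(\delta)\sim\gamma^{-1}\log\delta^{-2}$ as $\delta\to0$, and

$$\sum_{i>m}|\theta_i|\le Ca_{m+1}^{-1}\le C\delta m^{1/4}.$$

The proof of (8) therefore gives $\omega_4(\delta)\sim\delta m^{3/4}$. Since $\log N_\epsilon\sim\log L$, the first formula follows.

For $\mathcal W_\beta(Q)$, put $\nu=(Q/\delta^2)^{2/(4\beta+1)}$ and

$$c_\beta=\sup\Big\{\int_0^\infty f:\ \int_0^\infty f^4\le1,\ \int_0^\infty x^{2\beta}f^2\le1\Big\}.$$

If $\theta$ is admissible in the definition of $\omega_4(\delta)$, then $f(x)=\delta^{-1}\nu^{1/4}\theta_{\lceil\nu x\rceil}$ is admissible here, and $\Phi(\theta)=\delta\nu^{3/4}\int f$. Conversely, let $f$ be continuous, compactly supported, and satisfy both constraints strictly. Then $\theta_i=\delta\nu^{-1/4}f(i/\nu)$ is admissible for small $\delta$. Such functions approximate the supremum, so

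$$\omega_4^2(\delta)\sim c_\beta^2\delta^2\nu^{3/2}=c_\beta^2Q^{1-q}\delta^{2q}.$$

Also $\log N_\epsilon\sim2L/(4\beta+1)$.

It remains to show that $c_\beta^2=C_\beta$. This is a case of the Carlson-type inequality of Levin (1948), which we verify directly. Let $g>0$ solve $g^3+x^{2\beta}g=1$. Its inverse function is $x(y)=(y^{-1}-y^2)^{1/(2\beta)}$, $0<y<1$. Thus

$$\int g=\int_0^1x(y)\,dy=I_\beta,\qquad \int g^4=\int_0^14y^3x(y)\,dy=qI_\beta,\qquad \int x^{2\beta}g^2=(1-q)I_\beta .$$

If $\int f^4\le\int g^4$ and $\int x^{2\beta}f^2\le\int x^{2\beta}g^2$, Hölder's inequality gives $\int f=\int f(g^3+x^{2\beta}g)\le I_\beta$, with equality for $f=g$. Rescaling the height and the argument, we find

$$c_\beta=I_\beta\,(qI_\beta)^{-q/4}\big((1-q)I_\beta\big)^{-(1-q)/2}=C_\beta^{1/2}.\qquad\square$$

**Proof of Corollary 2.** Fix $b>1/\bar\beta$ and put $n=\lceil\epsilon^{-b}\rceil$. Let $u_i=\sqrt Q\,n^{-\beta-1/2}$ for $i\le n$, and zero otherwise. Then $\pm u\in\mathcal W_\beta(Q)$, $d=n$ and $\tau\to0$. By (3),

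$$E_0V\le\epsilon^{2-1/\beta'+o(1)}=o(\epsilon^2n).$$

Lemma 3 with $\eta=1/4$ gives $R_\epsilon(\hat\Phi,\mathcal W_\beta)\ge cn^{1-2\beta}$. Letting $b\downarrow1/\bar\beta$ proves the bound.

If $\beta'\le\beta+1/4$, the sum of the first $\lceil\epsilon^{-1/\beta'}\rceil$ observations attains the exponent. Otherwise take $\Phi^*$ with $K=\epsilon^{-1/\beta'}$. It is rate optimal on $\mathcal W_{\beta'}$, by Lemma 5 and because $\hat N\ge K$. On $\mathcal W_\beta$, Theorem 1 applies with $\kappa=(\beta+1/4)/\beta'$. □

**Proof of Proposition 2.** Choose $\gamma<\gamma_2<\gamma_1<\gamma_0$ and let $J=\{i:L/\gamma_1<i\le L/\gamma_2\}$. Write $\pi=\pi_{\gamma_0}$. Then

$$|J|\asymp L,\qquad E_\pi\sum_{i\in J}\hat\theta_i^2\le E_\pi\sum_{i\in J}\theta_i^2=o(\epsilon^2).\tag{13}$$

By Theorem 1 of Belitser and Levit (2003), $r_\epsilon(\hat\Phi_\pi,\pi)\sim\epsilon^2L/\gamma_0$. Hence $E_\pi(\hat\Phi-\hat\Phi_\pi)^2=o(\epsilon^2L)$. Applying (3) to the blind filter $\hat\Phi-\hat\Phi_\pi$ and using (13), we get $E_\pi V=o(\epsilon^2|J|)$.

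Let $\vartheta$ be $\theta$ with its coordinates in $J$ replaced by zero. The total variation distance between $P_\theta$ and $P_\vartheta$ is at most $\|\theta-\vartheta\|_2/\epsilon$. So (13) implies

$$\int P_\vartheta\{V>\epsilon^2|J|/16\}\,d\pi(\theta)\to0 .$$

Since $\gamma<\gamma_0$, the prior is a centered Gaussian measure on the Hilbert space with squared norm $\sum e^{\gamma i}\theta_i^2$. It therefore gives positive mass to the ball $\mathcal E_\gamma(Q/2)$. Consequently there are $\vartheta_\epsilon\in\mathcal E_\gamma(Q/2)$, vanishing on $J$, with $P_{\vartheta_\epsilon}\{V>\epsilon^2|J|/16\}\to0$.

Fix $D>0$, and let $u$ equal $D\epsilon|J|^{-1/4}$ on $J$ and zero elsewhere. As $\gamma<\gamma_2$, we have $\vartheta_\epsilon\pm u\in\mathcal E_\gamma(Q)$ for small $\epsilon$. Here $\tau=D^4$ and $d=|J|$, so Lemma 3 with $\eta=1/4$ gives

$$R_\epsilon(\hat\Phi,\mathcal E_\gamma(Q))\ge\big(\tfrac14+o(1)\big)D^2\epsilon^2|J|^{3/2}.$$

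Since $D$ is arbitrary, the proof is complete. □

**Proof of Theorem 2.** Write $M=M_\epsilon$. By (8), $\omega_\infty(\epsilon)\asymp\epsilon M$.

(i) Let $u_i=\epsilon/8$ for $i\le M$, and zero otherwise. Then $u\in\Theta$ and $\Phi(u)=\epsilon M/8$. We may assume that the risk at $u$ is finite. It suffices to show that

$$E_u\hat\Phi_\pi\le\epsilon M/16 .\tag{14}$$

Put $n=\epsilon^{-2}$, and let $W_t$ be a sequence of independent standard Brownian motions. Observing $t\theta+W_t$ amounts to model (1) with noise level $t^{-1/2}$. Let $\hat\theta^{(t)}(y)$ be the posterior mean given $t\theta+W_t=y$, and put

$$\Lambda_t(y)=\int\exp\big(\langle\theta,y\rangle-t\|\theta\|_2^2/2\big)\,d\pi(\theta).$$

Kailath's formula states that

$$\log\frac{\Lambda_n(W_n)}{\Lambda_{n/2}(W_{n/2})}=\int_{n/2}^n\big\langle\hat\theta^{(t)}(W_t),dW_t\big\rangle-\frac12\int_{n/2}^n\big\|\hat\theta^{(t)}(W_t)\big\|_2^2\,dt .$$

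For finitely many coordinates this is Itô's formula. It extends to our setting by martingale convergence, because $E_\pi\|\theta\|_2^2<\infty$ and the marginal and null laws are equivalent. By (3) and the hypothesis, $E\|\hat\theta^{(t)}(W_t)\|_2^2\le M/(128t)$ on $[n/2,n]$. So the stochastic integral has mean zero, and

$$E\log\frac{\Lambda_{n/2}(W_{n/2})}{\Lambda_n(W_n)}\le\frac M{256}.\tag{15}$$

Next we add a signal to the increment $\Delta=W_n-W_{n/2}$. Put

$$G(y)=\frac{\Lambda_n(W_{n/2}+y)}{\Lambda_{n/2}(W_{n/2})},$$

so that $EG(\Delta)=1$. Let $\tilde u$ be $u$ with independent uniform random signs attached to its coordinates. By the symmetry of $\pi$, the variables $G(\Delta+2nu)$ and $G(\Delta+2n\tilde u)$ have the same law.

In each of the first $M$ coordinates, the shift $2n\tilde u_i$ equals $\pm2^{-3/2}$ standard deviations of $\Delta_i$. By Lemma 2, the Kullback–Leibler divergence of the law of $(W_{n/2},\Delta+2n\tilde u)$ from that of $(W_{n/2},\Delta)$ is at most $M2^{-6}/4$. The inequality $E_{P'}\log G\le\mathrm{KL}(P'\|P)+\log E_PG$ thus gives

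$$E\log\frac{\Lambda_n(W_n+2nu)}{\Lambda_{n/2}(W_{n/2})}\le\frac M{256}.\tag{16}$$

Now consider

$$F(\lambda)=\log\frac{\Lambda_n(W_n+\lambda nu)}{\Lambda_n(W_n)}.$$

This is the cumulant generating function of $n\langle\theta,u\rangle$ under the posterior given $W_n$. By the equivalence of shifted Gaussian laws, it is almost surely finite at all integers, and hence everywhere. It is therefore smooth and convex, with

$$F'(\lambda)=\frac1{8\epsilon}\sum_{i\le M}\hat\theta_i^{(n)}(W_n+\lambda nu),\qquad F(2)\ge F'(0)+F'(1).$$

By symmetry, $EF'(0)=0$. Under $P_u$, the signs $s_i$, $i>M$, are uniform and independent of $|X|$ and of the other signs. Averaging over them shows that $EF'(1)=E_u\hat\Phi_\pi/(8\epsilon)$. Finally, (15) and (16) give $EF(2)\le M/128$. This proves (14).

(ii) The posterior factorizes over the blocks. Fix $k$ and put

$$n=2^k,\qquad S=\epsilon^{-2}\|X_{J_k}\|^2,\qquad b=\frac{\epsilon^2}{\epsilon^2+v_k},\qquad x=bS .$$

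Then $\hat\theta_{J_k}=(1-E_{\pi^*}(b\mid X))X_{J_k}$, and the likelihood of $v_k$ is proportional to $x^{n/2}e^{-x/2}$. We derive two bounds for the error on the block.

The first holds for every $\theta\in\Theta$. Since $b\le1$,

$$\|X_{J_k}-\hat\theta_{J_k}\|^2\le\epsilon^2E_{\pi^*}(x\mid X).$$

If $S\le n$, the right side is at most $\epsilon^2n$. Otherwise choose $j$ with $\epsilon^2S/n\le2^j<2\epsilon^2S/n$. At $v_k=2^j$ we have $n/3\le x\le n$. Keeping only this atom in the denominator of Bayes' formula, we get

$$E_{\pi^*}(e^{x/4}\mid X)\le\frac{\sup_{y>0}y^{n/2}e^{-y/4}}{4^{-|j|}e^{-8n}(n/3)^{n/2}e^{-n/2}}=6^{n/2}4^{|j|}e^{8n}.$$

By Jensen's inequality, $E_{\pi^*}(x\mid X)\le C(n+|j|)$. Here $|j|\le C(L+\epsilon^2S/n)$ and $E_\theta(\epsilon^2S/n)\le\epsilon^2+a_1^{-2}$. It follows that

$$E_\theta\|\hat\theta_{J_k}-\theta_{J_k}\|^2\le C\epsilon^2(n+L).\tag{17}$$

For the second bound, suppose that $\|\theta_{J_k}\|^2\le n\epsilon^2$. The likelihood ratio of any value of $v_k$ to $v_k=0$ is at most $e^{S/2}$. So the posterior probability $p$ of $\{v_k\ne0\}$ is at most $2e^{S/2-8n}$. Using $p^2\le p^{1/4}$ and $S\le8e^{S/8}$, we find

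$$\|\hat\theta_{J_k}\|^2\le\epsilon^2Sp^2\le16\epsilon^2e^{S/4-2n}.$$

Since $E_\theta e^{S/4}\le2^{n/2}e^{n/2}\le e^n$,

$$E_\theta\|\hat\theta_{J_k}\|^2\le16\epsilon^2e^{-n}.\tag{18}$$

At $\theta=0$, (18) applies to every block, and (3) gives the risk bound $O(\epsilon^2)$. For $\theta\in\Theta$, it applies whenever $2^k>M$, since then $\|\theta_{J_k}\|^2\le a_{2^k}^{-2}<2^k\epsilon^2$. Combining (17), (18) and (7), we obtain

$$R_\epsilon^{1/2}(\hat\Phi_{\pi^*},\theta)\le C\epsilon\sum_{2^k\le M}\sqrt{2^k(2^k+L)}+C\epsilon+\sum_{i>M}|\theta_i|\le C\epsilon\big(M+\sqrt{ML}\big).$$

The assumption $\log a_i=O(i)$ implies $L=O(M)$. Hence the right side is $O(\omega_\infty(\epsilon))$. □
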